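# When Does Memorization Survive Interaction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown, Bun, Feldman, Smith and Talwar showed that, for simple prediction tasks, every accurate model contains $\Omega(nd)$ bits of irrelevant information about its $n$ training examples of dimension $d$. Their argument needs the model to be fixed before the test point is seen. We ask what remains true when a server keeps the training set and converses with each client, who may disclose part of her query.

For their cluster labeling task we determine the tradeoff exactly in the exponent. At the signal level where the task first becomes solvable, a client who discloses $(1-h(p))d$ bits forces the server to leak $n^{4p(1-p)+o(1)}d$ irrelevant bits in a single prediction. Here $h$ is the binary entropy and $0<p<1/2$. The lower bound allows any number of rounds, and two messages attain it. If clients disclose $o(d)$ bits each, then $n^{0.01}$ predictions already leak $\Omega(nd)$ bits.

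We also construct a task on which interaction is useless. For every near-optimal protocol, the leaked fraction of the training set and the disclosed fraction of the query sum to nearly one or more. No task admits a stronger bound of this form.

## 1 Introduction

Accurate learning can require a model to store its training data. Brown et al. [7] proved this for next-symbol prediction and for cluster labeling. They view the model as a single message from a player who holds the training set to a player who holds the test point.

A prediction service need not work in this way. It can hear a coarse description of the query, retrieve a few plausible records, and ask for more detail. If the client hands over her entire query, the server reveals only a label. But queries can be as sensitive as training data. We study how much of the training set must leak when the client discloses only part of her query.

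**Problem setting.** We use the learning framework of [7] with uniform mixtures. A *task* draws clusters $C_1,\dots,C_N$ independently from a known distribution on subsets of a finite set $\mathcal X$. The *instance* is $P=(C_1,\dots,C_N)$. An example consists of a uniform label $y\in[N]$ and a uniform point of $C_y$.

The server holds $n$ independent examples $X=((U_i,y_i))_{i\le n}$. There are $T$ further independent examples $(Z_t,Y_t)$, and client $t$ holds $Z_t$. The clients talk to the server one after another. At the end of her session, client $t$ privately outputs a guess for $Y_t$.

A protocol is any finite exchange of bits in which the transcript determines who speaks next. All parties have private coins, may keep state, and may read earlier sessions. We place no limit on rounds, message length or computation. A protocol is *$\epsilon$-suboptimal* if each client's error is at most $\epsilon$ above the best achievable.

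Let $\Pi$ be the full transcript. The server's *leakage* is
$$I(X;\Pi\mid P).$$
Conditioning on $P$ discounts what is learned about the data distribution. If the server speaks once and the clients are silent, this is the memorization measure of [7]. The *disclosure* of client $t$ is $I(Z_t;\Pi\mid P)$.

A training example is a *singleton* if its label occurs once in $X$. Let $E_t$ be the event that $Y_t$ is the label of a singleton. We call $\Pr[\text{client $t$ is correct}\mid E_t]$ her *singleton accuracy*, and $I(Z_t;\Pi\mid P,E_t)$ her *singleton disclosure*. Logarithms are binary unless written $\ln$.

**Example 1.1.** Interaction removes memorization from the next-symbol prediction task of [7]. The client sends her subpopulation identifier and the length of her prefix, which takes $O(\log Nd)$ bits. The bits of the reference string are independent, so this is all the server needs to compute the optimal prediction. The reply is one bit. ∎

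### 1.1 Our Contributions

Hypercube cluster labeling behaves very differently. In this task $N=n$, and a cluster is a subcube of $\{\pm1\}^d$ that fixes each coordinate with probability $\rho$. Write $\rho^2d\approx2\lambda\ln n$. Singletons become useful at $\lambda=1$. Our bounds are expressed through the function
$$R(s)=1-h\Big(\frac{1-\sqrt s}{2}\Big),\qquad 0\le s\le1,$$
which increases from $0$ to $1$.

**Theorem 1.2** (Informal; see Theorem 3.1). *Consider near-optimal protocols for hypercube cluster labeling with singleton disclosure at most $R(s)\,d$, where $0<s<1/\lambda$. The least possible leakage after $T$ predictions is*
$$\min\{n,\;T\,n^{1-\lambda s}\}\cdot d\cdot n^{o(1)}.$$

The second result shows how far a lower bound against interaction can go.

**Theorem 1.3** (Informal; see Theorem 4.1). *For every $\epsilon\in(0,1)$, large $n$ and $d=\omega(\log n)$, there is a task with $d$-bit points and $H(X\mid P)=(\frac12+o(1))nd$ on which every $\epsilon$-suboptimal protocol for one query $Z$ satisfies*
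$$\frac{I(X;\Pi\mid P)}{H(X\mid P)}+\frac{I(Z;\Pi\mid P)}{H(Z\mid P)}\ \ge\ 1-3\sqrt\epsilon .$$

On any task, the parties can toss a coin of any bias to decide who reveals everything. This achieves optimal error, and the sum is at most one plus the relative cost of sending a label. So Theorem 1.3 is best possible as $\epsilon\to0$.

**Implications.** Take $\lambda=1$ and singleton accuracy $1-o(1)$. Theorem 3.1 gives the following.

| Singleton disclosure | Predictions | Leakage is at least |
|---|---|---|
| $d/2$ | $1$ | $n^{0.39}d$ |
| $o(d)$ | $1$ | $n^{1-o(1)}d$ |
| $o(d)$ | $n^{0.01}$ | $\Omega(nd)$ |
| $o(d)$ | $n^{1-o(1)}$ | a $1-o(1)$ fraction of the singletons' entropy |

In the third row, the queries come from at most $n^{0.01}$ clusters. Almost everything leaked therefore concerns clusters that nobody asked about. To protect all but $n^{o(1)}$ examples' worth of data in a single prediction, a client from a singleton cluster must disclose $(1-o(1))d$ bits.

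**Scope.** The sharp exponent concerns singleton disclosure. A bound of $\beta d$ on ordinary disclosure implies a bound of $(e\beta+o(1))d$ on singleton disclosure, since $\Pr[E_t]\to1/e$. We do not determine the sharp exponent for ordinary disclosure. In Theorem 1.3 most clusters are unseen, and the optimal accuracy is of order $\sqrt\epsilon$. As in [7], the bounds are information-theoretic, so they do not exclude cryptographic protection against efficient parties.

### 1.2 Techniques: Overflows and Cheap Tests

A one-way proof can add up a cost of $\Omega(d)$ bits for each singleton. With interaction, the server may say almost nothing about most examples and a great deal about a few. We must show that the few cannot be too few.

Follow one example through the conversation. Say that the server *overflows* when it has revealed a small constant fraction of that example. If leakage is low, a query from an unrelated cluster rarely causes an overflow. A query from the example's own cluster must often lead to an overflow or to the correct label. Stopping at the overflow therefore tests whether two points are correlated, with very few false positives.

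We show that this test is a nonnegative sum of product functions with bounded total weight. We then prove a sharp limit on the false positive rate of such tests, using an inequality between entropy and the variance of an inner product.

Several ingredients have precedents. The direct sum over examples follows [4, 7]. Splitting a bit into weaker signals is standard; see [6]. Our tests are relatives of the relaxed partition bound [15]. Comparing three levels of correlation is modeled on the "joker" argument of Chakrabarti and Regev [9]. The zero-variance case of our variance inequality corresponds to the four-words inequality of [1].

### 1.3 Related Concepts: Memorization, Nearest Neighbor Search, and Private Retrieval

**Memorization.** Feldman, Kornowski and Lyu [12] extend [7] to more cluster distributions and to several examples per cluster. Brown, Bun and Smith [8] bound the working memory of learners. Recent work obtains the sharp constant in the one-way nearest neighbor game of [7] (see [16]) and proves memorization bounds for estimation problems [17]. None of these bounds lets the holder of the test point speak.

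**Nearest neighbor search.** The closest earlier result we know is due to Andoni, Indyk and Pătraşcu [2]. For worst-case $(1+\varepsilon)$-approximate near neighbor queries, either the client sends $\Omega(\varepsilon^{-2}\log n)$ bits or the server sends $\Omega(n^{1-\delta})$ bits. For the labeling problem on random instances, we obtain the exact curve, an additional factor $d$ on the server's side, and a bound over many queries. These bounds hold for information as well as for message length. Andoni et al. [3] prove sharp space exponents for data structures that make one or two probes.

Hadar, Liu, Polyanskiy and Shayevitz [13] treat a single pair of strings. They bound the divergence between correlated and independent transcripts by $\rho^2$ times the information exchanged. This corresponds to the tangent of $R$ at zero. We need the whole curve, and we need it in a tail bound.

**Private retrieval.** Information-theoretic retrieval from one server requires sending the whole database [10]. Jain, Radhakrishnan and Sen [14] quantify the tradeoff when some information about the index may be disclosed. There, $\log n$ bits identify the record. Here the client does not know which record she needs. Private prediction [11] studies the opposite extreme, in which the query is disclosed in full.

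### 1.4 Organization of This Paper

Section 2 develops the tools that apply to every task. Section 3 treats hypercube clusters. Section 4 constructs the task of Theorem 1.3.

## 2 Overflows, Tests, and Singletons

### 2.1 Tracking What One Player Has Revealed

Consider a player with input $v\in\mathcal X$ and independent private coins. For a partial transcript $w$, let $f_w(v)$ be the probability that she sends her bits of $w$ when the others send theirs. Given all inputs, the probability of reaching $w$ is the product of these factors over the players. This is the *rectangle property*.

Her *blind strategy* ignores her input and plays on a uniformly random one. Its factor $\bar f_w$ is the average of $f_w$ over $\mathcal X$. Her *density* is
$$F_w(v)=f_w(v)/\bar f_w .$$
It has average one and depends only on her own strategy. When she sends a bit $c$, it is multiplied by $p(c)/\bar p(c)$, where $p$ and $\bar p$ are the true and blind laws of that bit. Other players' moves leave it unchanged.

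We may assume that no move multiplies the density by more than $3$. Suppose that $0<\bar p(1)<1/3$; the case of the bit $0$ is symmetric. The player draws her bit and announces either "zero" or "undecided". She always says "undecided" if the bit is $1$. If it is $0$, she says so with probability $(\frac12-\bar p(1))/(1-\bar p(1))$.

Each announcement has blind probability $1/2$, and "undecided" doubles the blind probability of a $1$. She repeats this until the bit is revealed or that probability lies in $[1/3,2/3]$. In the latter case she then sends the bit. The other players ignore the auxiliary messages. These messages depend on her input only through the bit, so her density after the bit is unchanged. We always use strategies split in this way.

Fix a level $A>2$. The player *overflows* at the first time $\tau=\tau(v)$ at which her density at $v$ is at least $2^A$. If this never happens, put $\tau=\infty$ and let $F_\infty$ be the final density. In both cases $F_\tau(v)\le3\cdot2^A$.

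**Lemma 2.1.** *For any joint law of the inputs under which her input $V$ is uniform,*
$$(A-2)\Pr[\tau<\infty]\ \le\ \mathbb E\log F_\tau(V)\ \le\ I(V;\Pi).$$

*Proof.* Fix all inputs. The update rule shows that $\log F$ is a submartingale and that $1/F$ is a supermartingale. In particular $\mathbb E[1/F_\tau]\le1$. Since $\ln x+1/x-1\ge0$ for all $x>0$,
$$\mathbb E\ln F_\tau\ge\mathbb E\big[\ln F_\tau+1/F_\tau-1\big]\ge(A\ln2-1)\Pr[\tau<\infty].$$
This gives the first inequality. Next, $\mathbb E\log F_\tau(V)\le\mathbb E\log F_\Pi(V)$. Each $F_\pi$ is a probability density with respect to the uniform law. By Gibbs' inequality, replacing it with the true posterior density can only increase the expectation, and the result is $I(V;\Pi)$. ∎

### 2.2 Central Reduction: Protocols to Tests

Write $\mathbb E_0$ for expectation over independent uniform $u,z\in\mathcal X$. Write $\mathbb E_1$ for expectation over two samples from one random cluster.

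**Definition 2.2.** A *test of cost $c$* is a function $\phi:\mathcal X^2\to[0,1]$ that can be written as a finite sum $\sum_\omega p_\omega$, where each $p_\omega(u,z)=f_\omega(u)g_\omega(z)$ has nonnegative factors and $\sum_\omega\max p_\omega\le2^c$.

**Lemma 2.3** (Central Reduction). *Consider a protocol between Alice, who holds $u$, and Bob, who holds $z$. It may also contain chance moves whose probabilities depend only on the transcript. Give the players overflow levels $A$ and $B$.*

1. *For any set $O$ of outputs, the function*
$$\psi_1(u,z)=\Pr[\text{neither player overflows, and Bob's output lies in }O]$$
*is a test of cost $A+B$.*

2. *For any set $\mathcal S$ of partial transcripts, let*
$$\psi_2(u,z)=\Pr[\text{Alice overflows at a node of }\mathcal S\text{, and Bob has not overflowed by then}].$$
*For every integer $K\ge1$ there is a test $\phi\le\psi_2$ of cost $A+B+\log(27K)$ with $\mathbb E_0[\psi_2-\phi]\le1/K$.*

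*Proof.* Let $F,G$ be the two densities and $\tau,\tau'$ the overflow times. Let $Q$ be the law of the transcript when both players are blind. On inputs $(u,z)$, a node $w$ is reached with probability $Q(w)F_w(u)G_w(z)$.

For part 1, sum over complete transcripts $\pi$. For fixed $\pi$, Alice's overflow depends only on $u$. Bob's overflow and the law of his output depend only on $z$. Thus $\pi$ contributes a product function bounded by $Q(\pi)2^{A+B}$.

For part 2, note that under $Q$ the processes $F(u)$ and $G(z)$ are martingales that never move at the same step. The product of the two stopped processes is therefore a martingale, so
$$\mathbb E_Q[F_\tau(u)G_{\tau'}(z)]=1. \tag{1}$$
Let $D$ be the event in the definition of $\psi_2$. It is determined at time $\tau$ and implies $\tau<\tau'$. Optional stopping gives
$$\psi_2(u,z)=\mathbb E_Q[\mathbf 1_D F_\tau(u)G_\tau(z)]=\mathbb E_Q[\mathbf 1_DF_\tau(u)G_{\tau'}(z)].$$

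It remains to approximate the comparison $\tau(u)<\tau'(z)$ by product functions. Fix $\pi$ and put $m_\pi=\mathbb E_uF_\tau(u)$. Give each finite time $j$ the weight $\mathbb E_u[F_\tau(u)\mathbf 1\{\tau(u)=j\}]$. Isolate the times at which the cumulative weight first reaches a positive multiple of $m_\pi/K$. This cuts time into at most $2K+1$ intervals. Each is a single time or has weight at most $m_\pi/K$.

Let $\phi$ be the sum, over all $\pi$ and all its intervals $J$, of
$$Q(\pi)\cdot F_\tau(u)\,\mathbf 1\{\tau(u)\in J,\ \text{at a node of }\mathcal S\}\cdot G_{\tau'}(z)\,\mathbf 1\{\tau'(z)>\max J\}.$$
Then $\phi\le\psi_2$, and the maxima of the terms sum to at most $9(2K+1)2^{A+B}\le27K\,2^{A+B}$.

A pair is missed only if $\tau(u)<\tau'(z)$ lie in the same interval. For fixed $\pi$ and $z$, such inputs $u$ have total weight at most $m_\pi/K$. By (1), $\mathbb E_0[\psi_2-\phi]\le1/K$. ∎

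### 2.3 Blueprint for Task-Specific Lower Bounds

For each task we show that cheap tests separate $\mathbb E_1$ from $\mathbb E_0$ poorly. Accuracy then forces overflows, and overflows cost information. The next lemma adds up these costs. Let $\mathbf y$ be the list of training labels, and let $\mathcal L$ be the list of all training and query labels.

**Lemma 2.4.** *We have $I(X;\Pi\mid P)\ge\sum_iI(U_i;\Pi\mid P,\mathcal L)$. If there is a single query $(Z,Y)$, then also $I(Z;\Pi\mid P)\ge I(Z;\Pi\mid P,\mathcal L)$.*

*Proof.* Given $P$, the training set is independent of the labeled queries. By the rectangle property, it remains so given $(P,\Pi)$. Hence
$$I(X;\Pi\mid P)=I(X;\Pi\mid P,Y_1,\dots,Y_T)\ge I(U_1,\dots,U_n;\Pi\mid P,\mathcal L).$$
The $U_i$ are independent given $(P,\mathcal L)$, which yields the first claim. In the same way,
$$I(Z;\Pi\mid P)=I(Z,Y;\Pi\mid P)=I(Z,Y;\Pi\mid P,\mathbf y)\ge I(Z;\Pi\mid P,\mathcal L).\qquad∎$$

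We will also use the fact that unseen labels cannot be guessed. Given $\mathbf y$ and the event $Y_t\notin\mathbf y$, the label $Y_t$ is uniform among the unseen labels. By symmetry it is independent of all the players' inputs. Therefore
$$\Pr[\text{client $t$ is correct and }Y_t\notin\mathbf y]\le1/N. \tag{2}$$

## 3 Hypercube Cluster Labeling

### 3.1 Task Description and Main Result

Here $\mathcal X=\{\pm1\}^d$ and $N=n$. A cluster fixes each coordinate independently with probability $\rho$, to a uniform sign. Under $\mathbb E_1$, the pair $(u,z)$ has density
$$\prod_j(1+\rho u_jz_j)\le(1+\rho)^d$$
with respect to $\mathbb E_0$.

Throughout this section $n\to\infty$, $d/\log n\to\infty$, and $\rho^2d=(2\lambda+o(1))\ln n$ for a constant $\lambda\ge1$. In particular $\rho\to0$. The parameters chosen in [7] have $\lambda=1$.

**Theorem 3.1.** *Fix $s\in(0,1/\lambda)$, $\beta\ge0$ and $\sigma\in(0,1]$. Let $T=T(n)\ge1$ be arbitrary.*

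1. *Suppose $\beta<\sigma R(s)$. If all clients have singleton accuracy at least $\sigma-o(1)$ and singleton disclosure at most $(\beta+o(1))d$, then*
$$I(X;\Pi\mid P)\ \ge\ \Big(\big(\sqrt{\sigma R(s)}-\sqrt\beta\big)^2-o(1)\Big)\cdot\min\{1,\,Tn^{-\lambda s}\}\cdot\frac{nd}{e}.$$

2. *Suppose $\beta>R(s)$. For large $n$ there is a protocol with two messages per session, with disclosure and singleton disclosure at most $\beta d$, and with*
$$I(X;\Pi\mid P)=o(Tn^{1-\lambda s}d).$$
*Its error is at most that of the nearest neighbor rule plus $o(1)$.*

3. *Suppose $\rho\sqrt d-\sqrt{2\ln n}\to\infty$, as holds whenever $\lambda>1$. Then the nearest neighbor rule is $o(1)$-suboptimal, and every $\epsilon$-suboptimal protocol has singleton accuracy at least $1-e\epsilon-o(1)$.*

The factor $nd/e$ is asymptotically the entropy of the singletons given $P$. Under the condition of part 3, Theorem 1.2 follows for $o(1)$-suboptimal protocols. Apply part 1 with a slightly larger $s$ and part 2 with a slightly smaller $s$, and use the trivial bound $H(X\mid P)=O(nd)$.

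### 3.2 Low Information about the Problem Instance

**Lemma 3.2.** *Let $U$ be a sample from a random cluster $C$. Then $I(U;C)=\rho d$. If $C-U-M$ is a Markov chain, then $I(U;M\mid C)\ge(1-\rho)I(U;M)$.*

*Proof.* The point $U$ is uniform, and $C$ reveals its coordinates in an independent random set $\mathcal I$ of density $\rho$. This gives the first claim.

The set $\mathcal I$ is independent of $(U,M)$. By the chain rule and the independence of the coordinates of $U$,
$$I(C;M)\le\mathbb E_{\mathcal I}\sum_{j\in\mathcal I}I\big(U(j);M\mid U(1),\dots,U(j-1)\big)=\rho\,I(U;M).$$
Finally, $I(U;M\mid C)=I(U;M)-I(C;M)$. ∎

### 3.3 Error Analysis and a Matching Protocol

*Proof of Theorem 3.1, part 3.* Put $\Delta=\rho\sqrt d-\sqrt{2\ln n}$ and consider the threshold $\sqrt d\,(\sqrt{2\ln n}+\Delta/2)$. By Hoeffding's inequality and a union bound, the probability that some example of another cluster has inner product with $Z_t$ above this threshold is at most $e^{-\Delta^2/8}$. By Chebyshev's inequality, a given example of the right cluster fails to exceed it with probability at most $4/\Delta^2$.

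So the nearest neighbor rule has accuracy at least $\Pr[Y_t\in\mathbf y]-o(1)$. Both claims now follow from (2) and $\Pr[E_t]\to1/e$. ∎

*Proof of Theorem 3.1, part 2.* Choose $s<s_1<s_2<1$ with $R(s_2)<\beta$. A session has three steps.

- The client flips each bit of $Z_t$ with probability $(1-\sqrt{s_2})/2$ and sends the result $\hat Z_t$.
- The server returns all labeled examples with $\langle U_i,\hat Z_t\rangle\ge\rho\sqrt{s_1}\,d$.
- The client applies the nearest neighbor rule to these examples. Ties are broken by their order in $X$.

Given $(P,Y_t,\hat Z_t)$, the transcript is independent of $Z_t$, with or without conditioning on $E_t$. So both disclosures are at most $R(s_2)d+\log n\le\beta d$.

For an example of the right cluster, $\langle U_i,\hat Z_t\rangle$ has mean $\rho\sqrt{s_2}\,d$ and variance at most $d$. The expected number of such examples is one, so all of them are returned with probability $1-o(1)$. In that case the client is correct whenever the nearest neighbor rule is.

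Any other example is returned with probability at most $e^{-s_1\rho^2d/2}$. The expected number of returned examples is thus at most $1+n^{1-\lambda s_1+o(1)}=o(n^{1-\lambda s})$. The sketches $\hat Z_t$ are independent of $X$ given $P$. Hence the leakage is at most the entropy of the replies, which is $o(Tn^{1-\lambda s}d)$. ∎

### 3.4 Lower Bound for Tests

The expansion
$$R(s)=\frac1{\ln2}\sum_{l\ge1}\frac{s^l}{2l(2l-1)}$$
shows that $R$ is increasing and convex. It also shows that
$$(1-s)R'(s)=\frac1{2\ln2}\Big(1-\sum_{l\ge1}\frac{2s^l}{4l^2-1}\Big)$$
is decreasing. Hence $x\mapsto R(1-e^{-x})$ is concave and vanishes at zero, so it is subadditive. In other words,
$$R\big(1-(1-s)(1-s')\big)\le R(s)+R(s')\qquad\text{for }s,s'\in[0,1]. \tag{3}$$

**Lemma 3.3.** *Let $V$ and $Z$ be independent random points of $\{\pm1\}^d$ with $H(V)+H(Z)\ge(2-R(s))d$. Then $\operatorname{Var}\langle V,Z\rangle\ge(1-s)d$.*

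*Proof.* We expose the two vectors in opposite orders. In this proof subscripts denote coordinates. Define the random vectors
$$D^{j}=\mathbb E[V\mid V_{\le j}]-\mathbb E[V\mid V_{<j}],\qquad \tilde D^{j}=\mathbb E[Z\mid Z_{\ge j}]-\mathbb E[Z\mid Z_{>j}],$$
and the numbers
$$s_j=\mathbb E\big[\mathbb E[V_j\mid V_{<j}]^2\big],\qquad s'_j=\mathbb E\big[\mathbb E[Z_j\mid Z_{>j}]^2\big].$$

The covariance matrices of $V$ and $Z$ are $\Sigma=\sum_j\mathbb E[D^j(D^j)^\top]$ and $\tilde\Sigma=\sum_j\mathbb E[\tilde D^j(\tilde D^j)^\top]$. The vector $D^j$ vanishes before coordinate $j$, and $\tilde D^j$ vanishes after it. So only coordinate $j$ contributes to their inner product, and $\mathbb E\langle D^j,\tilde D^j\rangle^2=(1-s_j)(1-s'_j)$. It follows that
$$\operatorname{Var}\langle V,Z\rangle\ge\mathbb E[Z^\top\Sigma Z]\ge\operatorname{tr}(\Sigma\tilde\Sigma)=\sum_{j,k}\mathbb E\langle D^j,\tilde D^k\rangle^2\ge\sum_j(1-s_j)(1-s'_j).$$

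A random sign with mean $x$ has entropy $1-R(x^2)$. The chain rule in the two orders, convexity and (3) give
$$R(s)\ge\frac{2d-H(V)-H(Z)}d\ge\frac1d\sum_j\big(R(s_j)+R(s'_j)\big)\ge R\Big(1-\frac1d\sum_j(1-s_j)(1-s'_j)\Big).$$
Since $R$ is strictly increasing, $\sum_j(1-s_j)(1-s'_j)\ge(1-s)d$. ∎

**Lemma 3.4.** *Fix $s\in(0,1)$, $c<R(s)$ and $\kappa\in(0,1]$. Uniformly over tests $\phi$ of cost $cd$,*
$$\mathbb E_1\phi\ \le\ \big(n^{(1+\kappa)\lambda s+o(1)}\,\mathbb E_0\phi\big)^{\kappa/(1+\kappa)}+o(1).$$

*Proof.* Choose $c'\in(c,R(s))$. Call a term $p$ of $\phi$ *light* if $\mathbb E_0p\le2^{-c'd}\max p$. The light terms contribute at most $(1+\rho)^d2^{(c-c')d}=o(1)$ to $\mathbb E_1\phi$.

Let $p$ be any other term. Put $\theta=\operatorname{artanh}\rho$ and
$$M_p(x)=\mathbb E_0\big[p(u,z)\,e^{x\langle u,z\rangle}\big]\big/\cosh^dx .$$
This is the mean of $p$ over strings with correlation $\tanh x$. In particular $M_p(0)=\mathbb E_0p$ and $M_p(\theta)=\mathbb E_1p$. Differentiating twice gives
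$$(\ln M_p)''(x)\ge\operatorname{Var}_x\langle u,z\rangle-d,$$
where the variance is taken under the law proportional to $p\,e^{x\langle u,z\rangle}$.

For $0\le x\le2\theta$, put $\gamma=\sqrt{\tanh x}=o(1)$. The identity
$$\frac{e^{xu_jz_j}}{\cosh x}=1+\gamma^2u_jz_j=\frac12\sum_{\xi=\pm1}(1+\gamma\xi u_j)(1+\gamma\xi z_j)$$
writes that law as a mixture of laws under which $u$ and $z$ are independent. Since $p$ is not light, each component has density at most
$$2^{c'd}\Big(\frac{1+\gamma}{1-\gamma}\Big)^{2d}\le2^{R(s)d}$$
with respect to the uniform law, for large $n$. By Lemma 3.3, the inner product has variance at least $(1-s)d$ in each component. The same bound therefore holds in the mixture.

Thus $\ln M_p(x)+sdx^2/2$ is convex on $[0,2\theta]$. Comparing its values at $0$, $\theta$ and $(1+\kappa)\theta$ gives
$$M_p(\theta)\le M_p\big((1+\kappa)\theta\big)^{1/(1+\kappa)}\Big(e^{(1+\kappa)sd\theta^2/2}M_p(0)\Big)^{\kappa/(1+\kappa)}.$$
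Sum over the terms that are not light and apply Hölder's inequality. We have $\sum_pM_p((1+\kappa)\theta)\le1$ because $\phi\le1$. Also $d\theta^2/2=(\lambda+o(1))\ln n$. The lemma follows. ∎

### 3.5 Completing the Proof

*Proof of Theorem 3.1, part 1.* Suppose that, along a subsequence and for a constant $\mu>0$,
$$I(X;\Pi\mid P)\le\mu\min\{1,Tn^{-\lambda s}\}\,nd/e.$$
We will prove that
$$\sigma\le\frac\mu a+\frac\beta b\qquad\text{whenever }a,b>0\text{ and }a+b<R(s). \tag{4}$$
The infimum of the right side is $(\sqrt\mu+\sqrt\beta)^2/R(s)$, so (4) implies the theorem.

Discard all sessions after the first $\lceil n^{\lambda s}\rceil$. The hypotheses still hold, and now $T=o(n)$. Give the server overflow level $ad$ and each client overflow level $bd$.

**Step 1: the server's overflows.** Let $\mathcal N_i$ be the event that example $i$ is a singleton and that no query has label $y_i$. Its probability is $1/e+o(1)$. Let $W_i$ consist of $\mathbf y$ and the clusters $C_{y_l}$ for $l\ne i$.

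Fix a value of $W_i$ in which $i$ is a singleton. The other training points are then independent of $U_i$ and of all the queries. We regard them as private coins. The server becomes a player with input $U_i$, whose density and overflow time are determined as in Section 2.1.

Given $\mathcal N_i$, the point $U_i$ depends on $(P,\mathcal L)$ only through $C_{y_i}$. Moreover, $C_{y_i}-U_i-(\Pi,W_i)$ is a Markov chain. By Lemma 3.2,
$$I(U_i;\Pi\mid P,\mathcal L,\mathcal N_i)\ge I(U_i;\Pi,W_i\mid C_{y_i},\mathcal N_i)\ge(1-\rho)\,I(U_i;\Pi\mid W_i,\mathcal N_i).$$

Let $p_{i,t}$ be the probability, given $\mathcal N_i$, that this player overflows during session $t$. Apply Lemma 2.1 for each value of $W_i$, and add up the results using Lemma 2.4. This gives
$$\bar p:=\frac1n\sum_{i}\sum_{t}p_{i,t}\ \le\ \Big(\frac\mu a+o(1)\Big)\min\{1,Tn^{-\lambda s}\}. \tag{5}$$

**Step 2: two experiments.** Define $\Pr_1^{i,t}$ by conditioning on three events: example $i$ is a singleton, no query before the $t$-th has label $y_i$, and $Y_t=y_i$. Define $\Pr_0^{i,t}$ in the same way, but replace $Z_t$ by an independent uniform point.

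Given $W_i$, the earlier queries are independent of $(U_i,Z_t)$ and of the server's coins. The earlier clients' messages can therefore be treated as chance moves. The first $t$ sessions then form a two-party protocol on $(U_i,Z_t)$, and it is the same protocol in both experiments. Its inputs follow $\mathbb E_1$ in the first experiment and $\mathbb E_0$ in the second.

For each $W_i$, apply Lemma 2.3 with $O=\{y_i\}$ and with $\mathcal S$ the set of nodes reached by moves of session $t$. Write $\psi=\psi_1+\psi_2$. If client $t$ is correct, then she overflows, or the server overflowed in an earlier session, or one of the two events counted by $\psi$ occurs. Thus
$$\Pr\nolimits_1^{i,t}[\text{correct}]\le\Pr\nolimits_1^{i,t}[\text{client $t$ overflows}]+\sum_{t'<t}p_{i,t'}+\mathbb E_{W_i}\mathbb E_1\psi. \tag{6}$$
For the middle term we used that $W_i$, $U_i$ and the earlier sessions have the same joint law under $\Pr_1^{i,t}$ as given $\mathcal N_i$.

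**Step 3: the client's overflows.** The average of $\Pr_1^{i,t}$ over $i$ is within total variation distance $T/n$ of the original experiment conditioned on $E_t$. Given $E_t$, the point $Z_t$ is uniform, and Lemma 3.2 yields
$$I(Z_t;\Pi\mid E_t)\le I(Z_t;\Pi\mid P,E_t)+\rho d\le(\beta+o(1))d.$$
The client's overflow is defined without reference to $i$. By Lemma 2.1, the first term on the right of (6) averages to at most $\beta/b+o(1)$. The left side averages to at least $\sigma-o(1)$.

**Step 4: false positives are rare.** Given $\mathcal N_i$, the expected number of labels absent from $\mathbf y,Y_1,\dots,Y_{t-1}$ is $(1/e+o(1))n$. By McDiarmid's inequality, at least $n/4$ labels are absent, except with probability $e^{-\Omega(n)}$. In that case $Y_t$ is such a label with conditional probability at least $1/4$. When it is, $Z_t$ is uniform and independent of $W_i$, the training set and the earlier queries. Consequently
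$$\Pr\nolimits_0^{i,t}[\text{the server overflows in session }t]\le4p_{i,t}+e^{-\Omega(n)}.$$

Next consider the unconditioned experiment in which $Z_t$ is replaced by a uniform point. The players' inputs under $\Pr_0^{i,t}$ arise from it by conditioning on the first two events of Step 2. Together these have probability at least $1/4$. The events "$i$ is a singleton and the output is $y_i$" are disjoint, so
$$\sum_i\Pr\nolimits_0^{i,t}[\text{client $t$ outputs }y_i]\le4.$$
By (5), the average of $\mathbb E_0\psi$ over $i$, $t$ and $W_i$ is at most
$$4\bar p/T+4/n+e^{-\Omega(n)}=O(n^{-\lambda s}). \tag{7}$$

**Step 5: the test is too cheap.** Choose constants $s'<s$, $\eta>0$ and $\kappa\in(0,1]$ such that $a+b+2\eta<R(s')$ and $(1+\kappa)s'<s$. Let $\phi$ be the test given by Lemma 2.3 with $K=\lceil2^{\eta d}\rceil$. Then
$$\mathbb E_1[\psi_2-\phi]\le(1+\rho)^d/K=o(1).$$

The events defining $\psi_1$ and $\psi_2$ are disjoint, so $\psi_1+\phi\le1$. For large $n$, it is therefore a test of cost $(a+b+2\eta)d$. Apply Lemma 3.4 with $s'$, then Jensen's inequality and (7). The average of $\mathbb E_1\psi$ is at most
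$$\big(n^{(1+\kappa)\lambda s'-\lambda s+o(1)}\big)^{\kappa/(1+\kappa)}+o(1)=o(1).$$
Averaging (6) over $i$ and $t$ now gives $\sigma\le\beta/b+\bar p+o(1)$. Together with (5), this proves (4). ∎

**Remark 3.5** (Short messages). Suppose that each client sends at most $\beta d$ bits. Then part 1 holds for every $\beta<R(s)$, with $\sigma(R(s)-\beta)$ in place of the squared term.

To see this, define the client's density relative to the strategy that sends fair coins. Lemma 2.3 uses only that the reference strategy ignores the input and that densities at most triple in a step. The client now never overflows level $bd$ when $b>\beta$, so the term $\beta/b$ drops out of (4).

For instance, suppose that a data structure attains constant singleton accuracy using $k$ probes into $S$ cells and reads $n^{o(1)}d$ bits in all. Then $k\lceil\log S\rceil\ge(R(1/\lambda)-o(1))d$.

## 4 Orthogonal Cluster Labeling

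A sketch of a hypercube query helps because it lets the server discard most examples. We now construct clusters for which a partial description rules out nothing. Any two points of a cluster satisfy a bilinear relation, an idea suggested by Blom's key distribution scheme [5].

### 4.1 Task Description and Main Result

Fix $\delta\in(0,1)$, and let $n\to\infty$ with $d/\log n\to\infty$. Put
$$N=\lceil n/\delta\rceil,\qquad r=2^{\lceil2\log N\rceil},\qquad m=\lfloor d/(2\log r)\rfloor .$$
Then $m\to\infty$. Equip $\mathbb F_r^{2m}$ with the symplectic form $\sum_{j\le m}(u_jz_{m+j}-u_{m+j}z_j)$.

Let $\mathcal X$ be the set of one-dimensional subspaces, which we call *points*. A point can be written in $d$ bits. A cluster is the set of points in a uniformly random $m$-dimensional subspace on which the form vanishes. Any two points of a cluster are thus orthogonal.

Write $\nu_k=(r^k-1)/(r-1)$ for the number of points in a $k$-dimensional space, and put $\ell=\log\nu_m=(\frac12+o(1))d$. There is a single query $(Z,Y)$. We have $H(X\mid P)=(1+o(1))n\ell$ and $H(Z\mid P)=(1+o(1))\ell$.

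**Theorem 4.1.** *Every protocol for this task satisfies*
$$\frac{I(X;\Pi\mid P)}{H(X\mid P)}+\frac{I(Z;\Pi\mid P)}{H(Z\mid P)}\ \ge\ (1-\delta)\,\frac Nn\,\Pr[\text{correct and }E_1]-o(1).$$
*If the singleton accuracy is $\sigma$, the right side is at least $(1-\delta)^2\sigma-o(1)$. If the protocol is $\delta^2$-suboptimal, the right side is at least $1-3\delta$ for large $n$.*

### 4.2 Error Analysis

A uniform point is orthogonal to a given point with probability $\nu_{2m-1}/\nu_{2m}\le1/r$. Consider the rule that outputs the label of any training point orthogonal to $Z$. Its accuracy is at least $\Pr[Y\in\mathbf y]-n/r$. By (2), an $\epsilon$-suboptimal protocol therefore has
$$\Pr[\text{correct and }E_1]\ge\Pr[E_1]-\epsilon-o(1).$$
Also,
$$\frac Nn\Pr[E_1]=(1-1/N)^{n-1}\ge1-\delta.$$
The last two assertions of Theorem 4.1 follow from these bounds and from $(1-\delta)(1-2\delta)>1-3\delta$. It remains to prove the main inequality.

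### 4.3 Lower Bound for One Singleton

By Witt's theorem, the symplectic group is transitive on points and on ordered pairs of distinct orthogonal points. So the first of two samples from a random cluster is uniform. The second equals the first with probability $1/\nu_m$. Otherwise it is uniform among the $\nu_{2m-1}-1$ other points orthogonal to the first. In particular,
$$\Pr[\text{the second sample is }z\mid\text{the first is }u]\le2r/|\mathcal X|\qquad\text{for }z\ne u. \tag{8}$$

**Lemma 4.2.** *Every test $\phi$ of cost $c$ satisfies $|\mathbb E_1\phi-\mathbb E_0\phi|\le3r^{1-m}2^{c/2}$.*

*Proof.* Let $\Omega$ be the $0/1$ orthogonality matrix on $\mathcal X$. It is symmetric with constant row sums. The entries of $\Omega^2$ are $\nu_{2m-1}$ on the diagonal and $\nu_{2m-2}$ elsewhere. Hence $\Omega$ has norm $r^{m-1}$ on functions of mean zero.

The transition matrix from the first sample to the second is
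$$\frac1{\nu_m}\,\mathrm{Id}+\Big(1-\frac1{\nu_m}\Big)\frac{\Omega-\mathrm{Id}}{\nu_{2m-1}-1}.$$
Its norm on functions of mean zero is at most $r^{1-m}+(r^{m-1}+1)/r^{2m-2}\le3r^{1-m}$. For each term $p$ of the test, it follows that
$$|\mathbb E_1p-\mathbb E_0p|\le3r^{1-m}\sqrt{\mathbb E_0p^2}\le3r^{1-m}\sqrt{\max p\cdot\mathbb E_0p}.$$
Sum over the terms and apply Cauchy–Schwarz. ∎

The next lemma charges an overflow to irrelevant information, even though the cluster accounts for half of a point's entropy.

**Lemma 4.3.** *Consider a two-party protocol on $(U,Z)$. Under $\Pr_1$, the inputs come from one random cluster. Under $\Pr_0$, they come from independent random clusters $C$ and $C'$. For every output value $y$,*
$$I_0(U;\Pi\mid C)+I_0(Z;\Pi\mid C')\ge\big(\Pr\nolimits_1[\text{output }y]-\Pr\nolimits_0[\text{output }y]-o(1)\big)\,\ell .$$
*Here $I_0$ is computed under $\Pr_0$, and the $o(1)$ term does not depend on the protocol.*

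*Proof.* Give both players the overflow level $A=(m-2)\log r=(1-o(1))\ell$. By Lemma 2.3, the probability that nobody overflows and the output differs from $y$ is a test of cost $2A$. By Lemma 4.2, its means in the two experiments differ by at most $3/r$. Therefore
$$\Pr\nolimits_0[\text{Alice overflows}]+\Pr\nolimits_0[\text{Bob overflows}]\ge\Pr\nolimits_1[\text{output }y]-\Pr\nolimits_0[\text{output }y]-3/r. \tag{9}$$

Now work under $\Pr_0$. Write $F_w(C)$ for the average of Alice's density over the points of $C$. Then
$$I_0(U;\Pi\mid C)=\mathbb E\log\frac{F_\Pi(U)}{F_\Pi(C)}.$$
At each of her moves, this ratio is multiplied by the probability of her bit on input $U$, divided by its conditional probability on a uniform input from $C$. So the logarithm of the ratio is a submartingale given $(U,C)$. Stopping it at her overflow time gives
$$I_0(U;\Pi\mid C)\ge\mathbb E\log F_\tau(U)-\mathbb E\log F_\tau(C).$$

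Condition on $U$ and the transcript. This fixes the node at which she stopped, and hence the function $F_\tau$, whose average over $\mathcal X$ is one. The cluster $C$ remains uniform among the clusters containing $U$. By (8), the conditional mean of $F_\tau(C)$ is at most
$$F_\tau(U)/\nu_m+2r\le3/r+2r\le3r.$$
Jensen's inequality and Lemma 2.1 now give
$$I_0(U;\Pi\mid C)\ge(A-2)\Pr\nolimits_0[\text{Alice overflows}]-\log(3r).$$
The same bound holds for Bob. Add the two bounds, and use (9) and $\log r=o(\ell)$. ∎

### 4.4 Completing the Proof

*Proof of Theorem 4.1.* Fix the training labels $\mathbf y$, and let $S$ be the set of singletons. Let $\Pr_0$ and $I_0$ refer to conditioning on $\mathbf y$ and on the event $Y\notin\mathbf y$. Given $\mathbf y$, this event has probability at least $1-\delta$.

Each point depends on $(P,\mathcal L)$ only through its own cluster. So Lemma 2.4 gives
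$$I(X;\Pi\mid P)\ge(1-\delta)\,\mathbb E_{\mathbf y}\sum_{i\in S}I_0(U_i;\Pi\mid C_{y_i}),$$
$$I(Z;\Pi\mid P)\ge(1-\delta)\,\mathbb E_{\mathbf y}\,I_0(Z;\Pi\mid C_Y).$$

For $i\in S$, the other training points are independent of $(U_i,Z)$ and their clusters, both when $Y=y_i$ and when $Y\notin\mathbf y$. Treat these points as the server's private coins. Lemma 4.3 gives
$$I_0(U_i;\Pi\mid C_{y_i})+I_0(Z;\Pi\mid C_Y)\ge\big(\Pr[\text{correct}\mid\mathbf y,\,Y=y_i]-\Pr\nolimits_0[\text{output }y_i]-o(1)\big)\,\ell .$$

Sum over $i\in S$, divide by $n$, and average over $\mathbf y$. We have $|S|\le n$ and $\sum_{i\in S}\Pr_0[\text{output }y_i]\le1$. Moreover,
$$\mathbb E_{\mathbf y}\sum_{i\in S}\Pr[\text{correct}\mid\mathbf y,\,Y=y_i]=N\Pr[\text{correct and }E_1].$$
Hence
$$\frac{I(X;\Pi\mid P)}{n\ell}+\frac{I(Z;\Pi\mid P)}{\ell}\ge(1-\delta)\,\frac Nn\,\Pr[\text{correct and }E_1]-o(1).$$
The denominators equal $H(X\mid P)$ and $H(Z\mid P)$ up to factors $1+o(1)$, which proves the theorem. ∎
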